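# ROW SUMS AND DIAGONAL DOMINANCE IN BLOCK PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note concerns the block preconditionings that Concus, Golub, and Meurant [6] introduced for the conjugate gradient method. Five-point differencing of a self-adjoint elliptic equation on a rectangle, with the unknowns ordered by lines, leads to a symmetric positive definite matrix

$$A=\begin{pmatrix} D_1&A_2^T&&\\ A_2&D_2&\ddots&\\ &\ddots&\ddots&A_n^T\\ &&A_n&D_n\end{pmatrix},\qquad n\ge 2 .$$

The preconditioning matrix is $M=(\Delta+L)\Delta^{-1}(\Delta+L^T)$. Here $L$ is the strictly lower block triangular part of $A$, and $\Delta$ has diagonal blocks

$$\Delta_1=D_1,\qquad \Delta_{i+1}=D_{i+1}-A_{i+1}\Lambda_iA_{i+1}^T, \tag{1}$$

where $\Lambda_i$ is a sparse substitute for $\Delta_i^{-1}$.

The main theorem of [6], its Theorem 3, assumes the sign and dominance conditions (H1) recalled below. It asserts that for five choices of $\Lambda_i$ every $\Delta_i$ is strictly diagonally dominant, with positive diagonal and negative off-diagonal elements. Theorems 4 and 5 of [6] assert the same for two modified methods. The proofs show that an exact Schur complement is a diagonally dominant M-matrix and then compare the approximate step with the exact one.

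Existence theorems for general M-matrices were given later by Axelsson, Brinkkemper, and Il'in [2], Axelsson [1], Axelsson and Polman [3], and Beauwens and Ben Bouzid [4],[5]. These are the closest works, and the device of carrying a positive vector through the elimination comes from that literature. They rest on M-matrix theory and on elementwise bounds of the type $0\le\Lambda_i\le\Delta_i^{-1}$. (This account of [1]–[5] is from memory.) The induction below is also a relative of the classical stability argument for block tridiagonal elimination (cf. [8]).

Our simplification is to ask of a nonnegative approximate inverse $K$ of $T$ only that

$$KTe\le e,\qquad e=(1,\dots,1)^T. \tag{2}$$

One row-sum computation then serves for all seven methods. It uses no Schur complement, no infinite series, and no theorem on M-matrices.

The computation also shows that the statement in [6] needs a correction for the last block. We prove the following.

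- Under (H1), the blocks $\Delta_1,\dots,\Delta_{n-1}$ are strictly diagonally dominant and $\Delta_n$ is weakly so. Their off-diagonal elements are nonpositive, and are negative wherever those of $D_i$ are.
- For the five-point matrices treated in [6], $\Delta_n$ is positive definite. It is strictly dominant if $A$ has a strictly dominant row outside the last block row. Except for MINV(1), it is also strictly dominant if the grid lines are long enough, four points being sufficient for INV(1).
- When neither condition holds, strict dominance of $\Delta_n$ can fail.

Section 2 recalls the methods, and Section 3 verifies (2) for them. The main induction is in Section 4.1, and Section 4.2 deals with the last block. Section 5 gives the counterexample and treats a polynomial preconditioning for which the elementwise bound fails.

## 2. Incomplete block Cholesky factorization

Inequalities between matrices or vectors are elementwise, and $x>0$ means that every component is positive. Let $m_i$ be the order of $D_i$, and put $B_i=-A_i$. The row sums of $A$ in block row $i$ are

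$$r_i=D_ie-B_ie-B_{i+1}^Te,$$

where terms containing $B_1$ or $B_{n+1}$ are omitted. In this notation the assumption of [6] reads as follows.

**Hypothesis (H1).** (a) *No off-diagonal element of $A$ is positive.*

(b) *$r_i\ge0$ for all $i$, and $r_i\neq0$ for some $i$.*

(c) *$B_i^Te>0$ for $2\le i\le n$.*

If $T=(t_{jk})$ is symmetric with nonpositive off-diagonal elements, then $Te>0$ says exactly that $T$ is strictly diagonally dominant with positive diagonal. Such a $T$ is positive definite, since

$$x^TTx=\sum_j (Te)_j\,x_j^2+\sum_{j<k}|t_{jk}|\,(x_j-x_k)^2 . \tag{3}$$

For such a $T$, let $D_T$ be its diagonal and let $J=I-D_T^{-1}T$. Let $T=U^TU$ be the Cholesky factorization and put $V=U^{-1}$, so that $T^{-1}=VV^T$. Write $\mathbf B(X,q)$ for $X$ with the elements at distance more than $q$ from the diagonal replaced by zero, and put $V_q=\mathbf B(V,q)$.

Each method assigns to $T$ two matrices $\Lambda$ and $K$, listed in Table 1. The number $m^*$ is not needed until Section 4.2.

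**Table 1.** *The block preconditionings.*

| Method | $\Lambda$ | $K$ | $m^*$ |
|---|---|---|---|
| BDIA | $D_T^{-1}$ | $\Lambda$ | $2$ |
| POL($\alpha,\beta$) | $(\alpha I-\beta J)D_T^{-1}$ | $\Lambda$ | $2$ |
| INV(1) | $\mathbf B(VV^T,1)$ | $\Lambda$ | $4$ |
| CHOL($q$) | $V_qV_q^T$ | $\Lambda$ | $q+2$ |
| UND($p,q$) | $\mathbf B(V_{q-1}V_{q-1}^T,\,p-1)$ | $\Lambda$ | $\min(2p,\,q+1)$ |
| MINV(1) | as for INV(1) | $VV^T$ | $\infty$ |
| MUND($p,q$) | as for UND($p,q$) | $V_{q-1}V_{q-1}^T$ | $q+1$ |

For POL we allow $0<\alpha\le1$ and $-1\le\beta\le0$, which contains the range in [6]. Note that BDIA is POL(1,0). For UND we keep $2p-1$ diagonals, as the text of [6] prescribes; Lemma 1 and Theorem 1 hold whatever band is kept.

Let $\Lambda_i$ and $K_i$ be the matrices assigned to $T=\Delta_i$. All seven methods are given by $\Delta_1=D_1$ and

$$\Delta_{i+1}=D_{i+1}-B_{i+1}\Lambda_iB_{i+1}^T-\operatorname{diag}\!\big(B_{i+1}(K_i-\Lambda_i)B_{i+1}^Te\big). \tag{4}$$

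For the five unmodified methods the last term vanishes, and (4) is (1).

## 3. Row sums of the approximate inverses

**Lemma 1.** *Let $T$ be symmetric with nonpositive off-diagonal elements and $Te>0$. For each method in Table 1, $\Lambda$ is symmetric, $0\le\Lambda\le K$, and $KTe\le e$.*

*Proof.* Symmetry is evident from the table.

For BDIA and POL we have $J\ge0$, hence $K=\Lambda\ge0$. Since $(I-J)e=D_T^{-1}Te>0$,

$$KTe=(\alpha I-\beta J)(I-J)e\le(I+J)(I-J)e=e-J^2e\le e. \tag{5}$$

For the other methods, the equations $U^TU=T$ and $UV=I$ give, for $j<k$,

$$u_{jj}u_{jk}=t_{jk}-\sum_{l<j}u_{lj}u_{lk},\qquad u_{jj}v_{jk}=-\sum_{j<l\le k}u_{jl}v_{lk}. \tag{6}$$

The first shows, for $j=1,2,\dots$ in turn, that $u_{jj}u_{jk}\le t_{jk}\le0$. The second, starting from $v_{kk}=1/u_{kk}>0$, then shows that $V\ge0$. Replacing elements of nonnegative matrices by zero cannot increase their product, so $0\le\Lambda\le K\le VV^T=T^{-1}$. Multiplying by $Te>0$ gives $KTe\le e$. ∎

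The sign pattern read off from (6) is classical (cf. [7]).

## 4. Properties of the $\Delta_i$

### 4.1 The induction

Put $s_i=\Delta_ie-B_{i+1}^Te$ for $i<n$, and $s_n=\Delta_ne$.

**Theorem 1.** *Under Hypothesis (H1), each method in Table 1 can be carried out, each $\Delta_i$ is symmetric, and*

$$\Delta_i\le D_i,\qquad s_i\ge r_i,\qquad 1\le i\le n. \tag{7}$$

*Hence the off-diagonal elements of $\Delta_i$ are nonpositive, and are negative wherever those of $D_i$ are. For $i<n$, $\Delta_i$ is strictly diagonally dominant with positive diagonal. The block $\Delta_n$ is weakly diagonally dominant, and strictly so in every row in which $A$ is.*

*Proof.* For $i=1$ both relations in (7) are equalities. Suppose that $\Delta_i$ is symmetric and satisfies (7), where $i<n$, and write $B=B_{i+1}$. Then $\Delta_ie\ge B^Te>0$, so Lemma 1 applies to $\Delta_i$. By (4), $\Delta_{i+1}$ is symmetric and $\Delta_{i+1}\le D_{i+1}$.

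Multiplying (4) by $e$ gives $\Delta_{i+1}e=D_{i+1}e-BK_iB^Te$, that is,

$$s_{i+1}=r_{i+1}+B\,(e-K_iB^Te). \tag{8}$$

Since $K_iB^Te\le K_i\Delta_ie\le e$, we obtain $s_{i+1}\ge r_{i+1}$. ∎

If $r_n>0$, as happens with a Dirichlet condition along the last grid line, then Theorems 3, 4, and 5 of [6] are now completely proved.

### 4.2 The last block

If $r_n$ has zero components, strictness in $\Delta_n$ must come from the second term of (8). This requires some coupling, since a zero row of $A_n$ leaves the corresponding row of $D_n$ unchanged.

**Hypothesis (G).** *In each $D_i$ the elements adjacent to the main diagonal are negative, and no $A_i$ has a zero row.*

This holds in the five-point setting of [6, Sec. 4]. There $D_i$ is tridiagonal with negative off-diagonal elements, and $A_i$ is diagonal and nonsingular.

**Lemma 2.** *Let $T$ be as in Lemma 1, of order $m$, with all $t_{j,j+1}<0$, and put $h=e-KTe\ge0$. For each $j$, either $h_j>0$ or row $j$ of $K$ is positive. If $m\ge m^*$, then $h>0$.*

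*Proof.* Consider first BDIA and POL. If $m=1$, then $K>0$. If $m\ge2$, then $J$ has no zero row, and (5) gives $h\ge J^2e>0$.

For the other methods, (6) gives $u_{j,j+1}<0$ and then $v_{jk}>0$ for all $j\le k$. Thus $T^{-1}=VV^T>0$. Since $h=(T^{-1}-K)Te$ and $K\le T^{-1}$, we have $h_j=0$ only if row $j$ of $K$ equals row $j$ of $T^{-1}$. This proves the first assertion.

For the second, we check that every row of $K$ differs from that of $T^{-1}$. If $m\ge w+2$, then $V_w$ omits $v_{1m}$, so

$$(VV^T-V_wV_w^T)_{j1}\ge v_{jm}v_{1m}>0\qquad\text{for every } j.$$

If $m\ge2w+2$, then $\mathbf B(\cdot,w)$ puts a zero in every row. These two observations give the values of $m^*$ in Table 1. ∎

**Theorem 2.** *Under Hypotheses (H1) and (G), $\Delta_n$ is positive definite for each method in Table 1. It is strictly diagonally dominant if*

(i) *$m_{n-1}\ge m^*$, or*

(ii) *$r_i\ne0$ for some $i<n$.*

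*Proof.* By (7), Lemma 2 applies to $\Delta_i$ for $i<n$. With $h_i=e-K_i\Delta_ie$, equation (8) becomes

$$s_{i+1}=r_{i+1}+B_{i+1}(K_is_i+h_i).$$

By Lemma 2, $K_is_i+h_i>0$ if $m_i\ge m^*$ or if $s_i\ne0$. In either case $s_{i+1}>0$, because $B_{i+1}$ has no zero row. Thus (i) gives $s_n>0$. Under (ii) we have $s_i\neq0$, and so $s_{i+1},\dots,s_n>0$. In both cases $\Delta_n$ is strictly dominant, hence positive definite.

If (ii) fails, then $r_n\ne0$, so $\Delta_ne$ is nonnegative and nonzero. By (3), $x^T\Delta_nx\ge0$. Equality forces all components of $x$ to be equal, and then to be zero. ∎

*Remark.* For the five unmodified methods, $\Delta_n$ is positive definite, and so has positive diagonal, even without (G). The argument from (6), applied to $A$, gives $A^{-1}\ge0$, so $y=A^{-1}e>0$. Let $Y=\operatorname{diag}(y)$, with diagonal blocks $Y_i$. Then $YAY$ satisfies (H1) and has row sums $y>0$. In Table 1, replacing $T$ by $Y_iTY_i$ replaces $\Lambda$ by $Y_i^{-1}\Lambda Y_i^{-1}$, so (1) applied to $YAY$ produces the blocks $Y_i\Delta_iY_i$. By Theorem 1 all of these are positive definite.

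## 5. Examples

### 5.1 Failure of strict dominance

Let $P$ be the tridiagonal matrix of order $m\ge2$ with off-diagonal elements $-1$ and zero row sums. Take $n=2$ and

$$D_1=P+I,\qquad D_2=P+I+\operatorname{diag}(1,0,\dots,0),\qquad A_2=-I .$$

Then $r_1=0$ and $r_2=(1,0,\dots,0)^T$. Hypotheses (H1) and (G) hold, and $A$ is positive definite by (3). Since $\Delta_1e=e$, equation (8) gives

$$\Delta_2e=r_2+(\Delta_1^{-1}-K_1)e .$$

Suppose $m<m^*$, and put $j=\lfloor m/2\rfloor+1$. Then the truncations in Table 1 leave row $j$ of $K_1$ equal to row $j$ of $\Delta_1^{-1}$, so $(\Delta_2e)_j=0$. For instance, with $m=2$, both INV(1) and CHOL(1) give

$$\Delta_2=\frac13\begin{pmatrix}7&-4\\-4&4\end{pmatrix}.$$

Thus Theorems 3 and 5 of [6], read literally, can fail for the last block on short grid lines. Theorem 4 of [6] can fail there for every $m\ge2$. The example also shows that no value $m^*>2$ in Table 1 can be lowered. The factorization remains usable in these cases, since $\Delta_n$ is positive definite.

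### 5.2 The model problem

Let $A_i=-I$ and $D_i=\operatorname{tridiag}(-1,4,-1)$, of order $m\ge3$. The best polynomial method in the experiments of [6] on this problem is POL($8/7,-8/7$), whose coefficients are given there in rounded form as $\pm1.1429$.

This method lies outside the parameter range of Theorem 3 of [6]. It also violates $\Lambda_1\le\Delta_1^{-1}$, since

$$(\Lambda_1)_{11}=\frac27>\frac3{11}\ge\cfrac{1}{4-\cfrac{1}{4-\cdots}}=(\Delta_1^{-1})_{11}.$$

Nevertheless it satisfies (2). At each step of the induction, $T=\Delta_i\le D_i$ has positive diagonal, so $J\ge J_0:=I-D_i/4\geq0$. For $m\ge3$ we have $J_0^2e\ge e/8$. Hence $K=\Lambda\ge0$ and

$$KTe=\tfrac87\,(e-J^2e)\le e .$$

The proof of Theorem 1 uses only the conclusion of Lemma 1, so it applies unchanged. As $r_n>0$, every $\Delta_i$ is strictly diagonally dominant.

## 6. Concluding remarks

Under (H1), the dominance properties of all seven block preconditionings follow from Lemma 1 and the single identity (8). The argument is a reduction of the known positive-vector method rather than a new principle. For the truncation methods, (2) is still checked through the familiar bound $K\le T^{-1}$, which takes only the two formulas (6). The induction itself involves no exact inverse and is the same for modified and unmodified methods. Under (G), the same identity determines the line lengths for which the last block must be strictly dominant.
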